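# One Redundant Example Programs the Implicit Bias of Deep Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for full width linear convolutional networks of any depth $L\ge3$, predicting the classifier that gradient descent learns from separable data is PSPACE-hard, even up to a constant error in direction and even from random initialization. The input of the computation is carried by a single training example that is a support vector of no separator. Hence the margin constraints do not determine the limit. Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, neither does any efficiently computable regularizer, however it depends on the data and the initialization.

## 1 Introduction

An over-parameterized model fits its training data in many ways, and the optimization algorithm chooses among them. A central goal in the study of this implicit bias is to find a regularizer $\mathcal R(\beta)$ such that the learned predictor minimizes $\mathcal R$ subject to fitting the data.

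For separable classification this goal has been reached in several models. Logistic regression leads to the $\ell_2$ maximum margin solution (Soudry et al., 2018). Under convergence assumptions, Gunasekar, Lee, Soudry and Srebro (2018) obtained the same limit for single output fully connected linear networks of any depth. They also showed that a linear convolutional network of depth two minimizes the $\ell_1$ norm of the Fourier transform of the predictor. Each of these limits solves a convex program.

For convolutional networks of depth $L\ge3$, they showed that the limit is a first order stationary point of the non-convex $\ell_{2/L}$ margin problem. Later work extended stationarity to general homogeneous networks and removed most of the assumptions (Nacson et al., 2019; Lyu and Li, 2020; Ji and Telgarsky, 2020; Yun et al., 2021). These results do not say which stationary point is reached, and it need not be optimal (Vardi et al., 2022). The NP-hardness of $\ell_{2/L}$ minimization (Ge et al., 2011) does not exclude a sharper description, since gradient descent might minimize some other penalty.

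We prove that no such description exists, in two senses. For every polynomial space computation and every input length, we construct one dataset, and we encode the input in one further example. Gradient descent on the enlarged dataset learns essentially the lowest frequency if the computation accepts, and essentially the highest frequency if it rejects. The added example leaves the feasible set of the margin problem unchanged, which rules out every description in terms of that set. The hardness rules out, under a standard complexity assumption, every efficiently computable regularizer, including those that depend on the data and are NP-hard to minimize. The result holds for discrete gradient descent, needs no convergence assumption under Gaussian initialization, and survives small perturbations of the data.

Earlier negative results on regularizers concern the squared loss (Razin and Cohen, 2020; Li et al., 2021; Vardi and Shamir, 2021) or stochastic convex optimization (Dauber et al., 2020). With the squared loss, diagonal networks of every depth do have an explicit convex regularizer (Woodworth et al., 2020). Our theorem covers diagonal networks too, so classification behaves differently.

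PSPACE-hardness is known for the outcome of discrete local search (Papadimitriou et al., 1990), and continuous Hopfield networks can simulate polynomial space (Šíma and Orponen, 2003). The closest result in learning is that of Chatziafratis et al. (2019). They encode computations in the fine behavior of online gradient descent on an adversarially ordered stream of examples. Fearnley et al. (2021) determine the complexity of finding *some* stationary point. Our setting is full batch training that drives the loss to zero, the initialization is outside our control, and the answer appears in the limiting classifier.

**Notation.** Norms are Euclidean unless indicated, and $\bar\beta=\beta/\|\beta\|$. The integer $n$ is the length of an input string and is always assumed large. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide constants, and $O^*(\cdot)$ hides factors polynomial in $n$. These constants and polynomials may depend on the depth, the accuracy and the language, but never on the input string or the run.

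## 2 Deep Linear Networks and Separable Data

Both of our architectures have parameters $w=(w_1,\dots,w_L)$ with $w_l\in\mathbb R^D$, and compute a linear function $x\mapsto\langle x,\beta\rangle$.

**Convolutional networks.** The network applies $L-1$ full width circular convolutions, each scaled by $1/\sqrt D$, followed by a linear output layer. Let $\hat\beta[j]=D^{-1/2}\sum_d\beta[d]e^{-2\pi\mathrm ijd/D}$. By Lemma 3 and Appendix C of Gunasekar et al. (2018), for any smooth function $F$ of $\beta$,

$$\hat\beta[j]=\prod_{l}\hat w_l[j],\qquad \widehat{\nabla_{w_l}F}[j]=\widehat{\nabla_\beta F}[j]\prod_{k\ne l}\hat w_k[j]^*. \tag{1}$$

For even $D$, let $e_+=(1,1,\dots,1)/\sqrt D$ and $e_-=(1,-1,\dots,1,-1)/\sqrt D$ be the lowest and highest frequencies.

**Diagonal networks.** Here $\beta$ is the entrywise product of the $w_l$. We set $\hat\beta=\beta$, so that (1) holds again, and let $e_+,e_-$ be the first two coordinate vectors. In both architectures we call the numbers $\hat\beta[j]$ the *coefficients* of $\beta$.

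**Training.** We absorb labels into the examples $x_1,\dots,x_N$ and call $m_i=\langle x_i,\beta\rangle$ the margins. The loss is $\mathcal L=\sum_i\ell(m_i)$, where $\ell(m)=e^{-m}$ or $\ell(m)=\log(1+e^{-m})$. A *run* is either gradient descent,

$$w(t+1)=w(t)-\eta_t\nabla_w\mathcal L(w(t)),\qquad \eta_t>0,$$

interpolated linearly between integer times, or gradient flow. Conditions on step sizes are void for the flow.

Throughout, $L\ge3$ and $p=2/L<1$. We write the logarithm of the bridge penalty as

$$J(\beta)=\log\|\hat\beta\|_p=\tfrac1p\log\sum_j|\hat\beta[j]|^p .$$

## 3 Main Results

**Theorem 1 (Networks of depth at least three).** *Fix $L\ge3$, either architecture, either loss, $\varepsilon>0$, and a language $\mathfrak L\in\mathrm{PSPACE}$. Given $\xi\in\{0,1\}^n$, one can compute in polynomial time a dimension $D$, a rational dataset $S_n$ and a rational $\bar\eta>0$, all depending only on $n$, and one rational example $x_\xi$, such that the following hold.*

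*(a) $S_n$ is separable, and every $\beta$ with all margins at least $1$ on $S_n$ satisfies $\langle x_\xi,\beta\rangle\ge2$.*

*(b) Consider any run on $S_n\cup\{x_\xi\}$ with $\|w(0)\|\le2^n$ and $\eta_t\le\bar\eta$. If its loss tends to zero, then for all large $t$,*

$$\|\bar\beta(t)-e_+\|\le\varepsilon\ \text{ if }\xi\in\mathfrak L,\qquad \|\bar\beta(t)-e_-\|\le\varepsilon\ \text{ if }\xi\notin\mathfrak L .$$

*(c) The loss of such a run does tend to zero if $\sum_t\eta_t=\infty$ and, at initialization,*

$$\big||\hat w_l[j]|^2-|\hat w_k[j]|^2\big|\ge2^{-n}\quad\text{for all }j\text{ and all }l\ne k. \tag{2}$$

*These statements remain true if each example is moved by at most $\bar\eta$.*

Independent standard Gaussian weights satisfy the norm bound and (2) with probability $1-2^{-\Omega(n)}$. Indeed, the layers are independent, and $|\hat w_l[j]|^2$ falls in any given interval of length $2^{1-n}$ with probability $O(2^{-n/2})$. For small $\varepsilon$ the two possible outcomes are almost orthogonal, and they give opposite labels to the test point $e_+-e_-$. The last sentence of the theorem shows that discarding a null set of datasets does not avoid the phenomenon.

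Our first consequence needs no complexity assumption.

**Corollary 2 (The margin problem does not determine the limit).** *For every $\varepsilon>0$ there are two separable datasets with the same feasible set $\{\beta:\min_i\langle x_i,\beta\rangle\ge1\}$ and the following property. With probability at least $1-\varepsilon$ over Gaussian initialization, gradient descent with any sufficiently small constant step eventually stays within $\varepsilon$ of the direction $e_+$ on the first dataset, and of $e_-$ on the second.*

*Proof.* Apply Theorem 1 to the language of strings that begin with $1$. ∎

Thus a direction obtained by minimizing any function over the feasible set misses one of the two outcomes by at least $1/\sqrt2-\varepsilon$. This holds even if the function depends on the initialization and the step size.

A regularizer that may depend arbitrarily on the data can simply encode the limit, so any further impossibility result must restrict it. We require only that it can be evaluated efficiently. Call a rational triple $I$, consisting of a dataset, an initialization and a constant step size, an *instance* if its run drives the loss to zero. Say that $\beta\neq0$ *predicts* $I$ if $\bar\beta$ is within $1/2$ of some limit point of $\bar\beta(t)$.

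**Corollary 3 (No efficient variational description).** *Fix $L\ge3$, an architecture and a loss.*

*(a) Let $\mathcal R(I,\beta)\in\mathbb Q\cup\{\infty\}$ be computable in polynomial time, and let $q$ be a polynomial. Suppose that for every instance $I$, every minimizer of $\mathcal R(I,\cdot)$ over rational vectors of bit length at most $q(|I|)$ predicts $I$. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

*(b) Suppose that for every instance $I$, a polynomial time verifier accepts some polynomial length pair of a vector and a certificate, and accepts only vectors that predict $I$. Then $\mathrm{PSPACE}=\mathrm{NP}$.*

*Proof.* Apply Theorem 1 to a PSPACE-complete language, with $\varepsilon=1/10$, step $\bar\eta$, and initialization $\hat w_l[j]=l$. This initialization satisfies (2), and it is rational because our $D$ is a perfect square. The direction of a predicting vector is closer to the correct one of $e_\pm$ than to the other, so it decides the language. In (a), a minimizer can be found by binary search with an NP oracle. In (b), one guesses the vector and its certificate. ∎

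Sections 4 and 5 give the two ingredients of Theorem 1. Appendix C combines them.

## 4 Gradient Descent as Local Search on a Polytope

We first show that a dataset can make gradient descent decrease $J$ over a prescribed polytope, starting from a prescribed vertex.

**Definition (Pointed polytope).** Fix a constant $\theta\in(0,1)$. A *pointed polytope* consists of a polytope

$$P=\{\pi\in\mathbb R^D:\langle a,\pi\rangle=1,\ \langle h_i,\pi\rangle\ge0\text{ for all }i\},$$

a point $\beta^0\in P$, and a linear function $u(\pi)=\langle u,\pi\rangle$, all rational with total bit length $\mathrm{poly}(n)$. We require $u(P)\subset[0,1]$, $u(\beta^0)=0$, and that every $\pi\in P$ has real coefficients with

$$\tfrac12\le\hat\beta^0[j]\le\mathrm{poly}(n),\qquad |\hat\pi[j]-\hat\beta^0[j]|\le\theta\,u(\pi)\,\hat\beta^0[j]. \tag{3}$$

Given a tolerance $\omega=2^{-\mathrm{poly}(n)}$, we call $\pi\in P$ *$s$-steep* if some $\pi'\in P$ satisfies

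$$\langle\nabla J(\pi),\pi-\pi'\rangle\ge s\|\pi-\pi'\|+\omega .$$

**Theorem 4 (Prescribing the polytope and the start).** *From $P$, $\theta$, $\omega$ and the polynomial bounds above, one can compute in polynomial time a separable dataset $S$ and a number $\bar\eta>0$. Given also $u$, one can compute an example $x_u$ whose margin is at least $2$ whenever all margins on $S$ are at least $1$.*

*Consider a run on $S\cup\{x_u\}$ with $\|w(0)\|\le2^n$ and $\eta_t\le\bar\eta$. Its loss tends to zero under the conditions of Theorem 1(c). Whenever its loss tends to zero, there are a time $t_0$, a continuous path $\pi:[t_0,\infty)\to P$, and a nonincreasing function $\Phi$ on $[t_0,\infty)$ such that, for all $s\in[\omega,1]$:*

*(a) $\|\pi(t_0)-\beta^0\|\le\omega$, and $\|\bar\beta(t)-\bar\pi(t)\|\le\omega$ for all $t\ge t_0$.*

*(b) $J(\pi(t))\le\Phi(t)\le J(\beta^0)+\omega$ for all $t\ge t_0$.*

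*(c) If $\pi$ is $s$-steep throughout $[t,t']$ and $d=\|\bar\beta(t)-\bar\beta(t')\|$, then $\Phi(t)-\Phi(t')\ge\min(sd,d^2)/\mathrm{poly}(n)$.*

*(d) The path is not $s$-steep throughout any unbounded interval.*

*All of this remains true if each example is moved by at most $\bar\eta$.*

The proof is in Appendix A. One example rewards growth along $a$. Much longer examples, which we call *walls*, confine the predictor to the cone over $P$. While the margins of the first example and of $x_u$ are both small, the two carry equal weight in the gradient, and $x_u$ pushes the predictor to $\beta^0$ whatever the initialization. Later the weight of $x_u$ decays and the predictor is released.

The main difficulty is the release. The smoothed margin of Lyu and Li (2020) is monotone, but at that stage its distance from the true margin is far larger than the barriers we need to respect. We therefore use a version of it that is calibrated to the loss along the ray through $\beta^0$.

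## 5 Computing with the Bridge Penalty

We next encode a computation in a concave quadratic program. Its low energy region is a thin neighborhood of the configuration graph of the machine, and a counter tilts every edge forward. A real variable $v$ receives the answer.

**Lemma 5.** *Fix $\mathfrak L\in\mathrm{PSPACE}$. From $n$ one can compute in polynomial time a number $\tau=2^{-\mathrm{poly}(n)}\le2^{-n}$, a polytope $Z_0$ of points $(z,y)$ in a unit cube, and linear maps $E_1$, $H$, $o$ with polynomially bounded entries and $|o(z)|\le1$ on $Z_0$, with the following properties. For any $Y\ge2$ put*

$$Z=\{\zeta=(z,y,v^+,v^-):(z,y)\in Z_0,\ v^\pm\ge0,\ v^++v^-\le Y\},\qquad v=o(z)+v^+-v^-,$$

$$E(\zeta)=E_1(z,y)+v^++v^--\tfrac12\|Hz\|^2-v^2,\qquad \mathcal T=\{\zeta\in Z:E\le2^{-n},\ |v|\le\tfrac34\}.$$

*Then $E\ge v^++v^--v^2-2^{-n}$ on $Z$, and there is a locally constant label $\mathcal T\to\{-1,0,1\}$ such that:*

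*(a) From $\xi$ one can compute in polynomial time a $0/1$ point $\zeta_\xi\in Z$ with $v^\pm=v=0$ and $E\le0$. Points of $\mathcal T$ within $\tau$ of it have label $+1$ if $\xi\in\mathfrak L$, and $-1$ otherwise.*

*(b) If $\zeta\in\mathcal T$ and $|v|>8\cdot2^{-n}$, the label of $\zeta$ is the sign of $v$.*

*(c) If $\zeta\in\mathcal T$ has nonzero label, some $\zeta'\in Z$ with all coordinates in $[0,1]$ satisfies $\langle\nabla E(\zeta),\zeta-\zeta'\rangle\ge\tau^{10}$.*

Depth enters through the strict concavity of $x^p$ for $p<1$. It lets us realize $E$ as the second order term of $J$. It also amplifies the answer: once $v$ passes a small barrier, $J$ keeps decreasing until one of $e_\pm$ dominates the predictor.

**Lemma 6.** *Fix a rational $\varepsilon\in(0,1/10)$, and let $\delta=\tau^{11}$ and $\omega=\delta^4$. One can compute in polynomial time $D=\mathrm{poly}(n)$ and, for $Y=(1-\varepsilon)D/\delta$, an affine map $\Pi:Z\to\mathbb R^D$, both independent of $\xi$. For each $\xi$ one can compute a function $u$ that makes $P=\Pi(Z)$ a pointed polytope with $\beta^0=\Pi(\zeta_\xi)$ and $\theta=1-\varepsilon/2$. Moreover:*

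*(a) $\|\zeta-\zeta'\|\le\delta^{-3}\|\Pi(\zeta)-\Pi(\zeta')\|$. The coefficients of $\Pi(\zeta)$ along $e_\pm$ are $D^L(\varrho\pm\delta v/D)$, where $\varrho=1+O^*(\delta)$. The other coefficients are $1+O^*(\delta)$.*

*(b) There are numbers $J_0$ and $\chi=1/\mathrm{poly}(n)$ such that, whenever $|v|\le1$,*

$$J(\Pi(\zeta))=J_0+\chi\delta^2E(\zeta)+O^*(\delta^3)(1+v^++v^-).$$

*(c) $\Pi(\zeta)$ is $\omega$-steep if $\zeta\in\mathcal T$ has nonzero label. It is $\delta/\mathrm{poly}(n)$-steep if $\frac23\le|v|\le(1-2\varepsilon)D/\delta$.*

These lemmas are proved in Appendices B and C.

## 6 Discussion

Linear convolutional networks of all depths represent the same functions. At depths one and two, the learned function solves a convex program determined by the margin constraints. From depth three on, it can be decided by an example that those constraints ignore, and predicting it is PSPACE-hard. Necessary conditions such as stationarity remain valid. By Corollary 3(b), however, no efficiently checkable list of conditions identifies the limit on all datasets unless $\mathrm{NP}=\mathrm{PSPACE}$. The same obstruction applies to any theory of homogeneous networks general enough to include these models.

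The result is a worst case one. Our datasets have polynomial bit length, but their margins and step sizes are exponentially small. The theorem also concerns the limit $t\to\infty$, which can be very far from practical training times even on simple data (Moroshko et al., 2020). We do not know whether hardness persists for inverse polynomial margins, and we prove no matching upper bound for general instances.

A description of the limit may still be possible for random or structured data. Our construction indicates that such a description must either use the early part of the trajectory, or use assumptions on the data that make it irrelevant.

# Appendix

Appendix A contains all of the analysis of gradient descent. Appendix B builds the quadratic program. Appendix C embeds it in predictor space and proves Theorem 1. Appendix D records the error bound for linear inequalities that Appendix A uses.

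## A Local Search on a Polytope: Proof of Theorem 4

Both losses are convex and decreasing. They satisfy $\ell''\le|\ell'|\le\ell$ and $|\ell'|\ge\frac12\min(\ell,1)$. For $m\ge0$, both $\ell(m)$ and $|\ell'(m)|$ lie in $[\frac12e^{-m},e^{-m}]$.

By (3), all coefficients on $P$ are $\Omega(1)$ and $O^*(1)$. Hence the first three derivatives of $J$ are $O^*(1)$ near $P$. Also by (3), $J$ varies by $O(1)$ on $P$.

### A.1 The dataset

Include $a$ among the $h_i$, so that $C=\{\beta:\langle h_i,\beta\rangle\ge0\text{ for all }i\}$ is the cone over $P$. Fix an integer $K\ge4$ with $\theta':=(K-3)/(K+1)>\theta$.

We choose three numbers $\lambda$, $\kappa$, $\nu$ of the form $2^{-\mathrm{poly}(n)}$, in that order. They satisfy $\lambda\le2^{-n}\omega$ and $\nu\le\kappa\le\lambda^6$. Each is subject to finitely many further upper bounds of the form $2^{-\mathrm{poly}(n)}$, stated where needed. The polynomials hidden in $O^*$ do not depend on these choices.

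Put $\bar\eta=\nu^3$. The examples are

$$x_1=\nu a,\qquad x_2=x_u=\nu\big((K-\lambda)a-(K-3)u\big),\qquad\text{and the walls }\ \nu(\kappa^{-3}h_i+\kappa^{-2}a).$$

The set $S$ consists of $x_1$ and the walls. From now on, each example may have been moved by at most $\bar\eta$. Take $\nu$ so small that all examples have norm below $\lambda^52^{-nL}$. Then the initial margins are below $\lambda^5$ in absolute value, and the initial loss is at most $2N$.

For $\pi\in P$ and every wall $x$,

$$\langle x_1,\pi\rangle=\nu(1+O(\lambda^2)),\quad \langle x_2,\pi\rangle=\nu\big(K-\lambda-(K-3)u(\pi)+O(\lambda^2)\big),\quad \langle x,\pi\rangle\ge\tfrac12\nu\kappa^{-2}. \tag{4}$$

In particular the data are separable. Write $\alpha=m_1$.

**Lemma 7.** *Suppose every wall has margin at least $-2N$ at $\beta$. If $\alpha\le1$, then $\|\beta\|=O^*(1/\nu)$. If $\alpha\ge\lambda^5$, then $\tilde\beta:=\nu\beta/\alpha$ is within $\lambda^2$ of its nearest point $\pi\in P$, and*

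$$m_2/\alpha=K-\lambda-(K-3)u(\pi)+O(\lambda^2)\in[2,K]. \tag{5}$$

*Proof.* If $\|\nu\beta\|\le\kappa$, then $\alpha<\lambda^5$ for small $\kappa$, and both claims hold. Otherwise the wall inequalities give

$$\langle h_i,\nu\beta\rangle\ge-\kappa(\|a\|+1)\|\nu\beta\|-2N\kappa^3\ge-\kappa(\|a\|+2)\|\nu\beta\|.$$

By Lemma 10, $\bar\beta$ is within $2^{\mathrm{poly}(n)}\kappa$ of $C$, and hence of $\bar\pi'$ for some $\pi'\in P$. The exponents here do not depend on $\kappa$. It follows that $\alpha/\|\nu\beta\|$ is within $2^{\mathrm{poly}(n)}\kappa$ of $1/\|\pi'\|$. Thus $\alpha>0$ and $\|\tilde\beta-\pi'\|\le2^{\mathrm{poly}(n)}\kappa$.

Choose $\kappa$ so that this is at most $\lambda^2/(1+\|a\|+\|u\|)$. This choice needs only the bound on the bit length of $u$. Both claims now follow, using (4). ∎

If all margins on $S$ are at least $1$, then (5) gives $m_2\ge2$, as the theorem asserts.

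### A.2 Safe steps

Call step $t$ *safe* if $\eta_t\mathcal L(w(t))(1+\|w(t)\|)^{2L}\le\lambda^2$. We work on an initial segment of safe steps until A.4, where we show that every step is safe. For gradient flow, (6) and (7) below hold directly, because the gaps defined there are conserved.

The gradient of $\mathcal L$ in $w$ has norm $O(\mathcal L\,(1+\|w\|)^{L-1})$, and its Hessian has norm $O(\mathcal L\,(1+\|w\|)^{2L-2})$. Along a safe step every margin changes by $O(\lambda^2)$, so $\mathcal L$ changes by a bounded factor. The gradient therefore changes by at most a fraction $O(\lambda^2(1+\|w\|)^{-2})$ of its norm. Hence

$$-d\mathcal L\ge\Big(1-\frac{\lambda}{1+\|w\|}\Big)\|\nabla_w\mathcal L\|\,\|dw\|. \tag{6}$$

For the same reason $\sum_t\eta_t\|\nabla_w\mathcal L(w(t))\|^2\le4N$. In particular $\mathcal L\le2N$ at all times, so Lemma 7 applies.

Consider a *gap* $|\hat w_l[j]|^2-|\hat w_k[j]|^2$. By (1), its first order change in a step vanishes; this is the usual balancing law (Du et al., 2018). Its second order change is at most $\eta_t^2\|\nabla_w\mathcal L\|^2$ in absolute value. So each gap moves by at most $4N\bar\eta\le2^{-n-1}$ in total. Since $|\hat\beta[j]|^p$ is the geometric mean of the numbers $|\hat w_l[j]|^2$,

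$$|\hat w_l[j]|^2=|\hat\beta[j]|^p+O(4^n). \tag{7}$$

Call a time *active* if $\alpha\ge\lambda^5$, and define $\tilde\beta$ and $\pi$ at active times by Lemma 7. They depend continuously on time. At active times every $|\hat\beta[j]|$ is $\Omega(\alpha/\nu)$. For small $\nu$, (7) then gives $\|w\|\ge2$ and

$$L\log\|w\|=\tfrac L2\log L+\log(\alpha/\nu)+J(\pi)+O^*(\lambda). \tag{8}$$

Applying (1) to the first layer also gives, for any smooth $F$,

$$\|w\|\,\|\nabla_wF\|\ge\min_j|\hat\beta[j]|\;\|\nabla_\beta F\|=\Omega(\alpha/\nu)\,\|\nabla_\beta F\|. \tag{9}$$

We measure length by $d\rho=\|dw\|/\|w\|$. If $\phi$ is the angle between $dw$ and $w$, then $d\log\|w\|=\cos\phi\,d\rho$ and $\|d\bar w\|=\sin\phi\,d\rho$.

### A.3 A monotone margin

Let $\ell_*(m)=\ell(m)+\ell(Km)$. Define $M=\ell_*^{-1}(\mathcal L)$, which is nondecreasing in time. Put

$$g=-\nabla_\beta\mathcal L=\sum_i|\ell'(m_i)|x_i,\qquad G=\frac{g}{\langle g,\tilde\beta\rangle},\qquad \Delta=\|G-\nabla J(\tilde\beta)\|,\qquad \sigma=\frac{\|w\|\,\|\nabla_wM\|}{LM}.$$

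**Lemma 8.** *At an active time with $M>0$, we have $M\le\alpha$. Moreover, either $\sigma\ge2$, or $\langle g,\tilde\beta\rangle>0$ and $\sigma^2\ge1+\Omega(\Delta^2)$.*

*Proof.* By (5), $\mathcal L\ge\ell(\alpha)+\ell(K\alpha)$, so $M\le\alpha\le m_2$. Note that $\nabla_\beta M=g/|\ell_*'(M)|$ and $|\ell_*'(M)|\le(1+K)|\ell'(M)|$.

Suppose some wall has margin below $M$. Then (4) gives $\langle\nabla_\beta M,\beta^0\rangle=\Omega(\nu\kappa^{-2})$. By (9), $\sigma\ge\Omega(\kappa^{-2})/\|\beta^0\|\ge2$.

Otherwise all margins are at least $M$. Define $\psi$ on $[0,\ell(0)]$ by $\psi(\ell(m))=m|\ell'(m)|$ and $\psi(0)=0$. Its derivative at $\ell(m)$ is $m-1$ for the exponential loss, and $m/(1+e^{-m})-1$ for the logistic loss. Both increase with $m\ge0$, so $\psi$ is concave.

The vector $(\ell(m_i))_i$ lies in the polytope of vectors in $[0,\ell(M)]^N$ with sum $\ell(M)+\ell(KM)$. The vertices of this polytope are the permutations of $(\ell(M),\ell(KM),0,\dots,0)$. A concave function is minimized at a vertex, so

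$$\langle g,\beta\rangle=\sum_i\psi(\ell(m_i))\ge\psi(\ell(M))+\psi(\ell(KM))=M|\ell_*'(M)|.$$

Thus $\nabla_\beta M/M$ is a multiple of $g/\langle g,\beta\rangle$ by a factor at least $1$.

Let $f_j=\hat g[j]\hat\beta[j]^*/\langle g,\beta\rangle$ and $r_j=|\hat\beta[j]|^p/\|\hat\beta\|_p^p$. Both sequences sum to $1$. By (1) and the AM–GM inequality,

$$\|w\|^2\ge L\|\hat\beta\|_p^p,\qquad \|\nabla_wM\|^2\ge L\sum_j|\widehat{\nabla_\beta M}[j]|^2\,|\hat\beta[j]|^{2-p}.$$

Therefore

$$\sigma^2\ge\sum_j\frac{|f_j|^2}{r_j}=1+\sum_j\frac{|f_j-r_j|^2}{r_j}.$$

Finally, $f_j-r_j$ is the $j$th coefficient of $G-\nabla J(\tilde\beta)$ times the conjugate of the $j$th coefficient of $\tilde\beta$. The latter has modulus $\Omega(1)$, and $r_j\le1$. ∎

At active times with $M>0$, define

$$\Phi=L\log\|w\|+\frac{L\lambda}{\|w\|}-\log\frac M\nu-\frac L2\log L+\frac\omega2 .$$

By (8) and Lemma 8,

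$$\Phi=J(\pi)+\log(\alpha/M)+\omega/2+O^*(\lambda)\ \ge\ J(\pi). \tag{10}$$

By (6), $d\log M\ge L(1-\lambda/\|w\|)\,\sigma\,d\rho$. The differential of the first two terms of $\Phi$ is $L(1-\lambda/\|w\|)\cos\phi\,d\rho$. Since $\sigma\ge1$, we obtain

$$d\log M\ge d\rho,\qquad -d\Phi\ge(\sigma-\cos\phi)\,d\rho\ge0. \tag{11}$$

### A.4 Reaching the prescribed vertex

Let $W$ be the total loss of the walls. At an active time with $W>\lambda^6$, (4) gives $\langle g,\beta^0\rangle\ge\nu\kappa^{-2}\lambda^6/4$. Then (9) gives

$$\|w\|\,\|\nabla_w\mathcal L\|\ge\Omega(\lambda^{11}\kappa^{-2})/\|\beta^0\|\ge4N.$$

By (6), $-d\mathcal L\ge2N\,d\rho$ at such times. So they have total $\rho$-length at most $1$.

By (8), an active interval over which $\alpha$ grows by the factor $1/\lambda$ has $\rho$-length at least $L^{-1}\log(1/\lambda)-O(1)$.

**Entry.** Suppose $\alpha$ reaches $\lambda^3$. The two length bounds give an earlier time with $\alpha\in[\lambda^4,\lambda^3]$ and $W\le\lambda^6$. At that time $\mathcal L\le2\ell(\alpha)+\lambda^6\le\ell_*(\alpha/K)$, so $M\ge\alpha/K>\lambda^5$.

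Since $M$ is nondecreasing and $\alpha\ge M$ at active times, continuity shows that all later times are active. By (10) and (11), from then on $M=\Omega(\alpha)$ and the total decrease of $\Phi$ is $O(1)$.

**Every step is safe.** Until $\alpha$ reaches $\lambda^3$, Lemma 7 and (7) give $\mathcal L\,(1+\|w\|)^{2L}=O^*(\nu^{-2})$. Afterwards $\mathcal L\le2e^{-M}=2e^{-\Omega(\alpha)}$ and $\|w\|^{2L}=O^*(\alpha^2\nu^{-2})$, which gives the same bound. Since $\eta_t\le\nu^3$, the step following any initial segment of safe steps is safe. By induction, all steps are.

**The loss tends to zero under (2).** All gaps stay at least $2^{-n-1}$ in absolute value. So for each $j$, at most one layer has $|\hat w_l[j]|^2<2^{-n-1}$, and (1) gives

$$\|\nabla_w\mathcal L\|^2\ge2^{-(n+1)(L-1)}\|g\|^2.$$

By (4), $\langle g,\beta^0\rangle\ge\frac\nu4\min(\mathcal L,1)$. Hence $\sum_t\eta_t\min(\mathcal L,1)^2<\infty$, with an integral in place of the sum for the flow. Since $\mathcal L$ is nonincreasing, it tends to zero.

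**The time $t_0$.** From now on assume $\mathcal L\to0$, so that $\alpha\to\infty$. Take an interval after entry on which $\alpha$ stays in $[\lambda^2,\lambda]$ and passes from the lower end to the upper end. On it, $\int(\sigma-1)\,d\rho=O(1)$ by (11). The two length bounds give a time $t_0$ in this interval with $W\le\lambda^6$ and $\sigma-1=O(1/\log(1/\lambda))$. By Lemma 8, $\Delta^2=O(1/\log(1/\lambda))$ at $t_0$.

At this time $|\ell'(m_1)|$ and $|\ell'(m_2)|$ both equal $|\ell'(0)|(1+O(\lambda))$. Each wall has positive margin, and contributes $m_i|\ell'(m_i)|\le\sqrt{\ell(m_i)}\le\lambda^3\le\lambda\alpha$ to $\langle g,\beta\rangle$. So (4) and (5) give

$$\langle g,\beta^0\rangle\ge\nu|\ell'(0)|(1+K)(1-O(\lambda)),\qquad \langle g,\tilde\beta\rangle\le\nu|\ell'(0)|(1+K)\big(1-\theta'u(\pi)+O^*(\lambda)\big).$$

On the other hand, $\langle\nabla J(\pi),\beta^0\rangle$ is a weighted average of the ratios $\hat\beta^0[j]/\hat\pi[j]$. By (3) it is at most $1/(1-\theta u(\pi))$. Therefore

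$$\langle G-\nabla J(\tilde\beta),\beta^0\rangle\ge\frac1{1-\theta'u(\pi)}-\frac1{1-\theta u(\pi)}-O^*(\lambda)\ge(\theta'-\theta)u(\pi)-O^*(\lambda).$$

Since $\langle G,\tilde\beta\rangle=\langle\nabla J(\tilde\beta),\tilde\beta\rangle=1$, the left side is at most

$$\Delta\|\beta^0-\tilde\beta\|\le\Delta\big(\|\beta^0\|u(\pi)+\lambda^2\big).$$

Choose $\log(1/\lambda)$ to be a large enough polynomial that $\Delta\|\beta^0\|\le(\theta'-\theta)/2$. Then $u(\pi)=O^*(\lambda)$, and (3) gives $\|\pi(t_0)-\beta^0\|=O^*(\lambda)$. With Lemma 7, this proves (a).

By (5) and $W\le\lambda^6$, we also have $\mathcal L\le\ell_*((1-O^*(\lambda))\alpha)$ at $t_0$. So $\log(\alpha/M)=O^*(\lambda)$ there. Now (10) and (11) prove (b).

### A.5 Steep points

Let $t_1$ be the time at which $M$ reaches $1/\lambda$. By (8), $\|\beta\|\ge\|w\|^L/\mathrm{poly}(n)$. Since $\bar\beta$ is the normalization of a homogeneous polynomial in $\bar w$,

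$$\|d\bar\beta\|\le O^*(1)\sin\phi\,d\rho. \tag{12}$$

**Before $t_1$.** By (11), $[t_0,t_1]$ has $\rho$-length at most $6\log(1/\lambda)=\mathrm{poly}(n)$. Also $-d\Phi\ge\frac12\sin^2\phi\,d\rho$. By (12) and the Cauchy–Schwarz inequality, moving $\bar\beta$ a distance $d$ within this interval lowers $\Phi$ by at least $d^2/\mathrm{poly}(n)$.

**After $t_1$.** Here $\alpha\ge1/\lambda$ and all margins are positive. If $m_i>\alpha$, then

$$|\ell'(m_i)|(m_i-\alpha)\le2|\ell'(\alpha)|(m_i-\alpha)e^{-(m_i-\alpha)}\le|\ell'(\alpha)|.$$

Hence $\langle g,\beta\rangle\le(\alpha+N)\sum_i|\ell'(m_i)|$. With (4), this gives $\langle G,\pi'\rangle\ge1-O^*(\lambda)$ for every $\pi'\in P$. If $\pi'$ witnesses that $\pi$ is $s$-steep, then

$$\langle G-\nabla J(\tilde\beta),\pi'-\tilde\beta\rangle\ge\langle\nabla J(\pi),\pi-\pi'\rangle-O^*(\lambda)>s\|\pi'-\tilde\beta\|.$$

So $\Delta\ge s$, and Lemma 8 gives $\sqrt{\sigma^2-1}=\Omega(s)$. By the Cauchy–Schwarz inequality, $\sigma-\cos\phi\ge\sqrt{\sigma^2-1}\,\sin\phi$. Thus, by (11) and (12), moving $\bar\beta$ a distance $d$ through $s$-steep points lowers $\Phi$ by at least $sd/\mathrm{poly}(n)$.

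To prove (c), split $[t,t']$ at $t_1$. On one of the two parts, $\bar\beta$ moves at least $d/2$.

For (d), note that $\|w\|\to\infty$, so an unbounded interval has infinite $\rho$-length. If the path were $s$-steep throughout it, then $\sigma-1$ would eventually be bounded away from zero. By (11), $\Phi$ would tend to $-\infty$, contradicting (b). ∎

## B The Quadratic Program: Proof of Lemma 5

### B.1 The configuration graph

Take a one-tape machine that decides $\mathfrak L$ in polynomial space. We may assume that it makes at least two moves and halts on its leftmost cell within $2^r$ moves, where $r=\mathrm{poly}(n)$.

A *configuration* has $m=\mathrm{poly}(n)$ cells, all updated simultaneously.

- The tape cells, which also record the head and its state, follow the machine. Their rule is extended arbitrarily to ill-formed tapes.
- A flag cell holds $o\in\{-1,0,1\}$. It changes from $0$ to $+1$ or $-1$ when the leftmost tape cell shows acceptance or rejection, and never changes otherwise.
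- Counter cells hold digits $d_0,\dots,d_r\in\{0,1,2\}$. The new value of $d_i$ is $(d_i\bmod2)+\mathbf 1[d_{i-1}=2]$, where $d_{-1}=2$.

The value $c=\sum_i2^id_i$ lies in $[0,2^{r+2}]$. An update raises it by exactly $1$ unless $d_r=2$.

Each cell $i$ is updated by a function $F_i$ of at most three cells. A *state* $X$ assigns to each cell $i$ a symbol $X_i$, which is a tuple of possible arguments of $F_i$. The state represents the configuration $(F_i(X_i))_i$, and so has a flag $o(X)$ and a counter $c(X)$.

The *successor* of $X$ is obtained by reading all tuples off this configuration, and it represents the updated configuration. We leave it undefined when $d_r=2$.

Call a symbol $X_i$ *incompatible* with a symbol $X'_{i'}$ in either of two cases:

- cell $i'$ reads cell $i$, and the corresponding entry of $X'_{i'}$ differs from $F_i(X_i)$;
- cell $i$ is the top digit, and $F_i(X_i)=2$.

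Then $X'$ is the successor of $X$ exactly when no pair $(X_i,X'_{i'})$ is incompatible.

Form a graph with vertices $\gamma=(k,X)$, where $k\in\mathbb Z_3$. It has an edge from $(k,X)$ to $(k+1,X')$ when $X'$ is the successor of $X$. Out-degrees are at most one and $c$ increases along edges, so each connected component has exactly one sink.

The *label* of a component is the flag of its sink. Every flag in the component is either $0$ or this label.

Let $\gamma_\xi=(0,X_\xi)$, where $X_\xi$ is read off the initial configuration with input $\xi$, flag $0$ and counter $0$. It has flag $0$. The path from it continues at least until $c\ge2^{r+1}$, so its label is the answer of the machine.

### B.2 The program

Let $z$ have one coordinate $z_{k,i,b}$ for each $k\in\mathbb Z_3$, cell $i$ and symbol $b$. We require that $z\ge0$, that $\sum_bz_{k,i,b}=s_k$ is independent of $i$, and that $s_0+s_1+s_2=1$.

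A vertex $\gamma=(k,X)$ corresponds to the $0/1$ vector $\mathbf 1_\gamma$ supported on the coordinates $(k,i,X_i)$. Every feasible $z$ is a mixture

$$z=\sum_\gamma\mu_\gamma\mathbf 1_\gamma,\qquad \mu_{(k,X)}=s_k\prod_i\frac{z_{k,i,X_i}}{s_k},$$

where $\mu_{(k,X)}=0$ if $s_k=0$. These weights are continuous in $z$. The functions $c$ and $o$ are sums of functions of single symbols, so they extend to linear functions of $z$.

Let $A$ be the symmetric $0/1$ matrix that marks two kinds of pairs:

- $(k,i,b)$ and $(k,i,b')$, when $b\ne b'$;
- $(k,i,b)$ and $(k+1,i',b')$, when $b$ in cell $i$ is incompatible with $b'$ in cell $i'$.

Then $q(\gamma,\gamma')=\mathbf 1_\gamma^\top A\mathbf 1_{\gamma'}$ is an integer in $[0,m^2]$. It vanishes exactly when $\gamma$ and $\gamma'$ are equal or adjacent. So

$$Q(z)=z^\top Az=\sum_{\gamma,\gamma'}\mu_\gamma\mu_{\gamma'}\,q(\gamma,\gamma')$$

is a succinct variant of the quadratic form of Motzkin and Straus (1965). Put $\tau=2^{-n-r-2}$, so that $0\le\tau c\le2^{-n}$, and define

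$$E^\circ=32Q(z)-\tau c(z)+v^++v^--v^2 .$$

The form $Q$ is indefinite. We remove its convex part with the sawtooth approximation of Yarotsky (2017), whose polyhedral relaxation is studied by Beach et al. (2022).

**Lemma 9.** *Let $y_0\in[0,1]$, and let $0\le y_l\le\min(2y_{l-1},2-2y_{l-1})$ for $1\le l\le l_0$. Then $\sum_{l\ge1}4^{-l}y_l\le y_0(1-y_0)$. If every upper constraint is tight, the difference is $4^{-l_0}y_{l_0}(1-y_{l_0})$.*

*Proof.* The function $y+y(1-y)$ increases on $[0,1]$, and equals $4x(1-x)$ at $y=\min(2x,2-2x)$. Hence

$$y_l+y_l(1-y_l)\le4y_{l-1}(1-y_{l-1}),$$

with equality when the constraint is tight. Multiply by $4^{-l}$ and sum. ∎

Choose $l_0=\mathrm{poly}(n)$ with $4^{-l_0}\le\tau^{12}$. For each ordered pair $(j,j')$ with $A_{jj'}=1$, introduce a chain of variables as in Lemma 9, starting from $y_0=(z_j+z_{j'})/2$. This defines $Z_0$.

Since $z_jz_{j'}=y_0-y_0(1-y_0)-\frac14(z_j-z_{j'})^2$, we define $E$ by replacing each product $z_jz_{j'}$ in $Q$ with

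$$y_0-\sum_{l\ge1}4^{-l}y_l-\tfrac14(z_j-z_{j'})^2.$$

Then $E$ has the form stated in the lemma, with $(Hz)_{jj'}=4(z_j-z_{j'})$. Moreover $E\ge E^\circ$, which gives the stated lower bound on $E$. When all chains are tight, $E\le E^\circ+O^*(\tau^{12})$.

Let $\zeta_\xi$ have $z=\mathbf 1_{\gamma_\xi}$, $v^\pm=0$ and tight chains. Each $y_0$ is $0$, $\frac12$ or $1$, so all chain variables are $0$ or $1$. Hence $E=E^\circ\le0$ at $\zeta_\xi$.

### B.3 Labels

On $\mathcal T$ we have

$$32Q+v^++v^-\le v^2+2\cdot2^{-n}\le\tfrac23, \tag{13}$$

so $Q\le1/48$. Choose $k$ with $s_k\ge1/3$. Counting only pairs of distinct vertices with this $k$ gives

$$Q\ge s_k\Big(s_k-\max_X\mu_{(k,X)}\Big).$$

So some vertex $\gamma^*$ has weight at least $\frac13-\frac1{16}>\frac14$.

Two vertices of weight above $1/4$ are equal or adjacent, since otherwise $Q>1/8$. We may therefore give $\zeta$ the label of the component of $\gamma^*$. This label is locally constant because the weights are continuous. Within $\tau$ of $\zeta_\xi$ we have $\mu_{\gamma_\xi}\ge(1-\tau)^m>1/4$, which proves (a).

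Call a vertex *far* if it is neither $\gamma^*$ nor adjacent to it. The total weight of far vertices satisfies $\mu_{\rm far}\le2Q$. Suppose $v\neq0$ and the label differs from the sign of $v$. Then only far vertices can have a flag of that sign. By (13),

$$|v|\le\mu_{\rm far}+v^++v^-\le\tfrac34|v|+2\cdot2^{-n}.$$

This proves (b).

### B.4 Descent directions

By symmetry, let the label be $+1$. Consider two kinds of move: setting $v^-$ to zero, and replacing $z$ by some $\mathbf 1_\gamma$. We claim that one such move lowers the linearization of $E^\circ$ by more than $\tau^3$. Suppose not.

By (b), $\partial E^\circ/\partial v^-=1+2v\ge\frac12$. So $v^-\le2\tau^3$. Define

$$f(\gamma)=\tau c(\gamma)+2v\,o(\gamma),\qquad \Lambda(\gamma)=\langle\nabla_zE^\circ,\mathbf 1_\gamma\rangle=64\sum_{\gamma'}\mu_{\gamma'}q(\gamma,\gamma')-f(\gamma).$$

The assumption about moves of the second kind says that

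$$\sum_\gamma\mu_\gamma\big(\Lambda(\gamma)-\min\Lambda\big)\le\tau^3. \tag{14}$$

*Far vertices have little weight.* The $\mu$-average of $\Lambda$ is at most $64Q+\frac32<3$. A far vertex has $\Lambda\ge16-2^{-n}-\frac32>14$. So (14) gives $\mu_{\rm far}\le\tau^3$, and hence $v\ge-3\tau^3$.

Along any edge in the component of $\gamma^*$, the flag increases by $0$ or $1$. Therefore $f$ increases along that edge by at least $\tau-6\tau^3$.

*Predecessors have little weight.* We have $-f(\gamma^*)\le\Lambda(\gamma^*)\le-f(\gamma^*)+64m^2\tau^3$. So every predecessor $\gamma$ of $\gamma^*$ satisfies

$$\Lambda(\gamma)\ge-f(\gamma)\ge\Lambda(\gamma^*)+\tau/2.$$

By (14), the predecessors have total weight at most $2\tau^2$.

*There is no successor.* If $\gamma^*$ had a successor $\gamma$, only far vertices and predecessors of $\gamma^*$ could contribute to the sum defining $\Lambda(\gamma)$. Then

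$$\Lambda(\gamma)\le64m^2(\tau^3+2\tau^2)-f(\gamma)\le\Lambda(\gamma^*)-\tau/2.$$

The term of $\gamma^*$ in (14) would be at least $\tau/8$, which is impossible.

Thus $\gamma^*$ is a sink. It has flag $+1$ and weight at least $1-\tau^3-2\tau^2$. This gives $v>3/4$, contradicting $\zeta\in\mathcal T$, and the claim follows.

Obtain $\zeta'$ by going a fraction $\tau^6$ of the way along the move just found, and then making all chains tight. Its coordinates lie in $[0,1]$ by (13). The comparison of $E$ with $E^\circ$ in B.2 gives

$$E(\zeta)-E(\zeta')\ge\tau^9-O^*(\tau^{12}).$$

Since $E$ is linear in the chain variables, the left side differs from $\langle\nabla E(\zeta),\zeta-\zeta'\rangle$ by $O^*(\tau^{12})$. This proves (c). ∎

## C Convolutional and Diagonal Networks: Proofs of Lemma 6 and Theorem 1

### C.1 Proof of Lemma 6

Let $k$ be the number of rows of $H$ plus the dimension of $\zeta$. Let $D$ be the least power of $4$ above $8k+8$.

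Let $f$ be the vector whose coefficients are $0$ along $e_\pm$ and $1$ elsewhere. We also need $k$ rational orthonormal vectors whose coefficients are real, vanish along $e_\pm$, and sum to zero. Write $b_d$ for the $d$th coordinate vector, with indices modulo $D$.

- For convolutional networks, $f=\sqrt D\,b_0-e_+-e_-$. We take the even signals $\frac12(b_{4i}+b_{-4i}-b_{4i+2}-b_{-4i-2})$ for $1\le i\le k$.
- For diagonal networks, we take $\frac12(b_{4i}+b_{4i+1}-b_{4i+2}-b_{4i+3})$ for $1\le i\le k$.

Arrange these vectors as the columns of two matrices, $U$ indexed by the rows of $H$ and $U'$ indexed by the coordinates of $\zeta$. Put

$$\beta^\circ=D^L(e_++e_-)+f,\qquad R_0=\|\hat\beta^\circ\|_p^p=2D^2+D-2,\qquad \chi=\frac{1-p}{R_0},\qquad J_0=J(\beta^\circ),$$

and define

$$\Pi(\zeta)=\varrho\,\beta^\circ+\underbrace{\delta D^{L-1}v\,(e_+-e_-)+\delta\,UHz+\delta^3U'\zeta}_{\Psi},\qquad \varrho=1+\chi\delta^2(E_1+v^++v^-).$$

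We have $\zeta=\delta^{-3}U'^\top\Pi(\zeta)$ and $v^\pm\le D/\delta$, which gives (a).

Both $\zeta$ and $\varrho=\langle f,\Pi(\zeta)\rangle/(D-2)$ are rational linear functions of $\Pi(\zeta)$. Hence so is the constant $1=\varrho-\chi\delta^2(E_1+v^++v^-)$. This supplies the vector $a$ and an explicit description of $P$, with equations written as pairs of inequalities.

**The polytope is pointed.** Let

$$V(\zeta)=v^++v^-+\Gamma\,\|(z,y)-(z_\xi,y_\xi)\|_1,\qquad u=\frac{V}{Y+\Gamma k}\in[0,1].$$

Because $\zeta_\xi$ is a $0/1$ point, $V$ is affine on $Z$. So $u$ is the restriction to $P$ of a linear function.

Between $\zeta_\xi$ and $\zeta$, the relative change of any coefficient of $\Pi$ is at most

$$\big(\delta/D+O^*(\delta^2)\big)(v^++v^-)+O^*(\delta)\,\|(z,y)-(z_\xi,y_\xi)\|_1.$$

For a large enough $\Gamma=\mathrm{poly}(n)$, this is at most $(1+O^*(\delta))\,\delta V/D\le(1-\varepsilon/2)u$. Thus (3) holds.

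**Expansion of $J$.** We have $J(\Pi(\zeta))=\log\varrho+J(\beta^\circ+\Psi/\varrho)$. When $|v|\le1$, $\|\Psi\|=O^*(\delta)$.

In the Taylor expansion of $\sum_j\hat\beta[j]^p$ at $\beta^\circ$, the first order term in the direction $\Psi$ vanishes. The second order term is

$$-\tfrac12p(1-p)\,\delta^2\big(2v^2+\|Hz\|^2\big)+O^*(\delta^3).$$

Also $\log\varrho=\varrho-1+O^*(\delta^3)(1+v^++v^-)$. Together these prove (b).

When $\zeta$ lies in the unit cube, the same expansion of the derivative gives

$$\nabla(J\circ\Pi)(\zeta)=\chi\delta^2\nabla E(\zeta)+O^*(\delta^3).$$

By (13), this applies on $\mathcal T$. The move in Lemma 5(c) therefore lowers the linearization of $J$ by at least $\chi\delta^2\tau^{10}-O^*(\delta^3)\ge\delta^3$. Its image under $\Pi$ has length $O^*(\delta)$. This proves the first claim of (c).

**Beyond the barrier.** By symmetry, let $\frac23\le v\le(1-2\varepsilon)D/\delta$. Put $\pi=\Pi(\zeta)$ and $x=\delta v/D$. Concavity gives $\|\hat\pi\|_p^p\le(1+O^*(\delta))R_0$. Convexity of $s\mapsto s^{p-2}$ gives

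$$(\varrho-x)^{p-1}-(\varrho+x)^{p-1}\ge2(1-p)\varrho^{p-2}x.$$

Hence

$$\big\langle\nabla J(\pi),\,\delta D^{L-1}(e_+-e_-)\big\rangle=\delta D\,\frac{(\varrho+x)^{p-1}-(\varrho-x)^{p-1}}{\|\hat\pi\|_p^p}\le-\big(2-O^*(\delta)\big)\chi\delta^2v.$$

The number $\langle\nabla J(\pi),\beta^\circ\rangle$ is a weighted average of the ratios $\hat\beta^\circ[j]/\hat\pi[j]$. It therefore lies between $0$ and $1+O^*(\delta)v$. The term $\delta^3U'\zeta$ contributes $O^*(\delta^3)$ to each partial derivative. So

$$\frac{\partial(J\circ\Pi)}{\partial v^+}\le\chi\delta^2\big(1-(2-O^*(\delta))v\big)\le-\frac{\chi\delta^2}4,\qquad \frac{\partial(J\circ\Pi)}{\partial v^-}\ge\frac{\chi\delta^2}4 .$$

If $v^++v^-\le Y-1$, raise $v^+$ by $1$. Otherwise $2v^-\ge Y-2-v\ge2$, and we lower $v^-$ by $1$. Either move is feasible, lowers the linearization of $J$ by at least $\chi\delta^2/4$, and has an image of length $O^*(\delta)$. This proves the second claim of (c). ∎

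### C.2 Proof of Theorem 1

It suffices to obtain error $O(\varepsilon)$ for small rational $\varepsilon$, with an absolute implied constant. Apply Theorem 4 to the pointed polytope of Lemma 6. The polytope $P$ does not depend on $\xi$, so neither does $S_n:=S$. Put $x_\xi=x_u$. Parts (a) and (c) are then contained in Theorem 4. That theorem also permits perturbed examples, so the whole argument applies to them.

To prove (b), let $\pi(t)=\Pi(\zeta(t))$ be the path from Theorem 4. We treat $\xi\in\mathfrak L$; the other case is symmetric.

**Step 1: the path lies in $\mathcal T$ whenever $|v|\le3/4$.** At such a time, Theorem 4(b), Lemma 6(b) and $E(\zeta_\xi)\le0$ give

$$E\le O^*(\delta)(1+v^++v^-).$$

Lemma 5 gives $v^++v^-\le E+1$. Hence $E\le O^*(\delta)\le2^{-n}$.

**Step 2: the path leaves $\mathcal T$ on the correct side.** By Theorem 4(a) and Lemma 6(a), $\|\zeta(t_0)-\zeta_\xi\|\le\delta$. So the path starts in $\mathcal T$, with $v$ near zero and label $+1$.

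By continuity it keeps this label until $|v|$ first reaches $3/4$. Until then it is $\omega$-steep, by Lemma 6(c). By Theorem 4(d), $|v|$ does reach $3/4$, at some first time $T$. Lemma 5(b) gives $v(T)=+3/4$.

**Step 3: the sign of $v$ never changes again.** On some interval ending at $T$, $v$ goes from $2/3$ to $3/4$ while staying between these values. The path is $\delta/\mathrm{poly}(n)$-steep there. Over this interval the ratio

$$\frac{\langle e_+-e_-,\bar\pi\rangle}{\langle e_++e_-,\bar\pi\rangle}=\frac{\delta v}{D\varrho}, \tag{15}$$

whose denominator on the left is $\Omega(1)$, changes by $\Omega(\delta/D)$. So $\bar\beta$ moves by $\Omega(\delta/D)$. By Theorem 4(b) and (c),

$$\Phi(T)\le J(\beta^0)+\omega-\delta^2/\mathrm{poly}(n).$$

Consider any later time with $|v|\le3/4$. Step 1 and Lemma 6(b) now give $E\le-1/\mathrm{poly}(n)$. Since $E\ge-v^2-2^{-n}$, it follows that $|v|>8\cdot2^{-n}$.

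By continuity, $v$ stays positive after $T$. By Lemma 5(b), any later visit to $\mathcal T$ has label $+1$.

**Step 4: the answer is amplified.** By Step 3 and Lemma 6(c), after $T$ the path is $\omega$-steep whenever $\delta v/D\le1-2\varepsilon$. By Theorem 4(d), $\delta v/D$ exceeds $1-2\varepsilon$ at arbitrarily late times.

Each passage of $\delta v/D$ across $[1-3\varepsilon,1-2\varepsilon]$ changes the ratio (15) by at least $\varepsilon/2$. By Theorem 4(c), each passage lowers $\Phi$ by a fixed positive amount. Since $\Phi$ is bounded below, there are finitely many passages. So $\delta v/D\ge1-3\varepsilon$ for all large $t$.

By Lemma 6(a), the coefficient of $\pi(t)$ along $e_+$ is then at least $(2-4\varepsilon)D^L$. Its coefficient along $e_-$ lies in $[0,4\varepsilon D^L]$, and the remaining part of $\pi(t)$ has norm at most $2\sqrt D$. With Theorem 4(a), this gives $\|\bar\beta(t)-e_+\|=O(\varepsilon)$ for all large $t$. ∎

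## D Background Results

**Lemma 10 (Hoffman, 1952).** *Let $h_i$ be rational vectors of total bit length $B$, and let $C=\{\beta:\langle h_i,\beta\rangle\ge0\text{ for all }i\}$. If $\langle h_i,\beta\rangle\ge-s$ for all $i$, where $s\ge0$, then $\operatorname{dist}(\beta,C)\le2^{\mathrm{poly}(B)}s$.*

*Proof.* Let $\beta'$ be the projection of $\beta$ onto $C$. By the optimality conditions and Carathéodory's theorem, $\beta'-\beta=\sum_{i\in I}y_ih_i$ with $y\ge0$, where the vectors $h_i$ for $i\in I$ are linearly independent and orthogonal to $\beta'$. Therefore

$$\|\beta'-\beta\|^2=-\sum_{i\in I}y_i\langle h_i,\beta\rangle\le s\|y\|_1.$$

By Cramer's rule, $\|y\|_1\le2^{\mathrm{poly}(B)}\|\beta'-\beta\|$. ∎
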